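# The limits of super-diagonal covariance testing under many latent factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Chen (2016) test whether the sum of squares $D_q$ along a super-diagonal of a covariance matrix is zero. With $n$ observations in dimension $p$, their test detects $D_q\gg\sqrt p/n$, and they suggest applying it to factor model residuals. We determine when any method can retain this power. Consider Gaussian data with at most $r$ latent factors of arbitrary strength, an incoherent loading space, and a well-conditioned idiosyncratic covariance with bounded absolute row sums. If $n^{1+\delta}\le p\le n^{1/\delta}$ for a fixed $\delta>0$, $r\le n/13$ and $q\le p/2$, the minimax separation rate for the idiosyncratic $D_q$ is

$$\frac{\sqrt p}{n}+\frac{r^2}{n\log^4(e+r^2/\sqrt p)}.$$

In this setting the factor-free rate is therefore attainable if and only if $r=O(p^{1/4})$. The lower bound hides a super-diagonal behind weak factors. The upper bound combines resolvents of the Gram matrix and estimates no factors.

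*JEL classification:* C12, C38, C55

*Keywords:* High dimensionality; Idiosyncratic covariance; Minimax testing; Super-diagonal; Weak factors

## 1. Introduction

The covariance of a large panel of returns is commonly modeled as a low rank part, due to common factors, plus an idiosyncratic part. Restrictions such as bandedness or spatial decay are plausible mainly for the second part (Fan et al., 2013). When the factors are latent, these restrictions must be tested without observing the vectors to which they apply.

Much is known when there are no factors. Cai and Jiang (2011) and Qiu and Chen (2012) tested bandedness. Cai and Ma (2013) found the squared Frobenius separation rate $p/n$ for testing the identity when $p/n$ is bounded, and Butucea and Zgheib (2016) obtained sharp rates for alternatives that decay away from the diagonal. He and Chen (2016) examined one super-diagonal at a time, which lets them detect a sum of squares of any order above $\sqrt p/n$. In their Section 7 they suggest running the same test on estimated residuals from a factor model. They give no theory for this step and do not specify the number of factors.

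Residuals are known to need care. Juodis and Reese (2022) showed that estimating common effects can invalidate Pesaran's test for cross-sectional dependence, and Pesaran and Xie (2023) corrected that test for a fixed number of factors. Fan et al. (2023) tested idiosyncratic covariances under pervasive factors. Weak factors cannot be recovered by principal components (Onatski, 2012) and may not be consistently detectable (Onatski et al., 2014). Zhu (2019) gave lower bounds for entries of the common component and for regression coefficients under a bounded number of possibly weak factors. Chudik et al. (2011) observed that spatial dependence can be represented by a diverging number of weak factors. To our knowledge, none of this work says how many factors can be present before every test of a super-diagonal loses power.

We answer this question in the Gaussian model of Section 2, which has incoherent loadings and $p$ polynomially larger than $n$. Up to constant factors, the smallest detectable sum of squares is

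$$\rho=\frac{\sqrt p}{n}+\frac{r^2}{n\log^4(e+r^2/\sqrt p)}.\tag{1.1}$$

The loss begins at $r\asymp p^{1/4}$, a threshold that does not involve the sample size.

Our lower bound uses moment matching and its duality with polynomial approximation, as in Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2016). The difficulty here is that all the factors share one hidden pattern of correlations, so the mixtures are not product measures. We interpolate between them and integrate by parts in the hidden pattern, in the spirit of Guerra and Toninelli (2002). This reduces a problem with $r$ factors to a calculation with two, and produces the ratio $r^2/\sqrt p$ inside the logarithm. The upper bound uses the classical relation between sample and population resolvents (Ledoit and Péché, 2011) and rational analogues of Chebyshev polynomials (Borwein and Erdélyi, 1995).

Section 2 sets out the model. Section 3 gives the lower bound, and Section 4 gives a test that attains it. All proofs are in the Appendix.

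## 2. Preliminaries

We observe independent vectors

$$X_i=\mu+Bf_i+u_i,\qquad i=1,\dots,n,\tag{2.1}$$

where $f_i\sim N(0,I_r)$ and $u_i\sim N(0,\Psi)$ are independent and unobserved. The mean $\mu$, the $p\times r$ matrix $B$ and $\Psi=(\psi_{i,j})$ are unknown. The rank of $B$ may be below $r$. Put $\Sigma=\Psi+BB^T$ and, for a given $1\le q\le p/2$,

$$D_q=\sum_{l=1}^{p-q}\psi_{l,l+q}^2 .$$

Limits are taken as $n\to\infty$, with $p,q,r$ depending on $n$. Fix $\kappa\ge2$, $\nu\ge5$ and $0<\delta\le1/2$. We use the following assumptions.

**F1** $\max_i\sum_j|\psi_{i,j}|\le\kappa$ and $\lambda_{\min}(\Psi)\ge1/\kappa$.

**F2** The orthogonal projector $P$ onto the column space of $B$ satisfies $\max_lP_{ll}\le\nu r/p$.

**F3** $1\le r\le n/13$ and $n^{1+\delta}\le p\le n^{1/\delta}$.

Assumption F1 holds, for some $\kappa$, whenever $u_i$ satisfies the mixing and moment assumptions A1 and A2 of He and Chen (2016). Assumption F2 is the usual incoherence condition. It prevents a factor from concentrating on a few coordinates, where it could not be told apart from idiosyncratic correlation. It places no restriction on the singular values of $B$. Assumption F3 is used only for the upper bound.

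The minimax risk for testing $D_q=0$ against $D_q\ge t$ is

$$\mathcal R(t)=\inf_\varphi\Big\{\sup_{D_q=0}\mathrm E\varphi+\sup_{D_q\ge t}\mathrm E(1-\varphi)\Big\},$$

where $\varphi$ ranges over all tests and both suprema are subject to F1 and F2. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

## 3. A lower bound

The pairs $(l,l+q)$ are the edges of a union of paths, so we can select $m\ge p/4$ disjoint pairs. The example uses only these $2m$ coordinates.

For $\eta\in[-1,1]^m$, let $\Delta_\eta$ be the symmetric matrix with $\eta_l$ in the two off-diagonal positions of pair $l$ and zeros elsewhere. Let $Q_\eta$ be the law of $v=(\xi_l,\zeta_l)_{l\le m}\in\{-1,1\}^{2m}$ with mass function $\prod_l\{(1+\eta_l\xi_l\zeta_l)/4\}$. Then $\mathrm Evv^T=I+\Delta_\eta$.

Take an integer $K\ge1$ and a number $0<\bar r\le\sqrt{mn}$. Set

$$\Lambda=\frac1{32\sqrt{mn}},\qquad \beta=\frac{\bar r\Lambda}{4K^2},\qquad \lambda_j=\frac\Lambda2\sin^2\frac{\pi j}{2K},\quad j=0,\dots,K.$$

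Let $\pi_0,\dots,\pi_K$ be the unique weights such that

$$\sum_j\pi_ju(\lambda_j)=\beta u'(0)\quad\text{for all polynomials $u$ of degree at most $K$}.\tag{3.1}$$

The Appendix shows that $\sum_j|\pi_j|=\bar r$. Write $s_j=\operatorname{sgn}\pi_j$, $\varsigma=\Pr(\chi^2_{n+2}\le2n)$ and $\vartheta=2\varsigma\beta$. Note that $\varsigma\to1$ and $\vartheta\le1$.

For $t\in[0,1]$, define a law $\mathbb P_t$ for the $n\times2m$ data matrix as follows.

1. Draw $\eta$ uniformly from $[-1,1]^m$.
2. For each $j$, draw a Poisson number, with mean $(1-t)|\pi_j|$, of loading vectors $\sqrt{\lambda_j}\,v$ with $v\sim Q_{s_j\eta}$. Also draw a Poisson number, with mean $t|\pi_j|$, of such vectors with $v\sim Q_{-s_j\eta}$. Given $\eta$, all draws are independent.
3. Generate data from (2.1) with these loading vectors as the columns of $B$, with $\mu=0$ and $\Psi=2I+t\vartheta\Delta_\eta$.

Under $\mathbb P_0$, the factors contribute $\beta\Delta_\eta$ on average to the off-diagonal covariance and the errors contribute nothing. Under $\mathbb P_1$, the contributions are $-\beta\Delta_\eta$ and about $2\beta\Delta_\eta$. Identity (3.1) also balances the effects of orders $2,\dots,K$ in the factor strength.

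**Proposition 1.** *For an absolute constant $C$, the total variation distance satisfies*

$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le C\,\frac{\bar r^{\,2}}{\sqrt m}\,2^{-K}+2\bar re^{-n/8}.$$

Choosing $\bar r$ of order $r$ and $K$ of order $\log(e+r^2/\sqrt p)$ yields the second term of (1.1).

**Theorem 1.** *Suppose that $1\le r\le n$, $r=o(p)$ and $1\le q\le p/2$. For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$, depending only on $\varepsilon$, such that $\mathcal R(c_\varepsilon\rho)\ge1-\varepsilon$ for all large $n$. This remains true if $\Psi$ is known to equal the identity outside its $q$th super- and sub-diagonals.*

The errors in the example form independent Gaussian pairs. For fixed $q$ they satisfy Assumptions A1–A4 of He and Chen (2016), so the loss is due to the factors alone. Each loading vector has squared length at most a small multiple of $\sqrt{p/n}$.

## 4. A test attaining the bound

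An orthogonal transformation of the sample removes $\mu$ and leaves $n-1$ independent $N(0,\Sigma)$ vectors. From them form three independent $N\times p$ matrices $Y^{(0)},Y^{(1)},Y^{(2)}$, where $N=\lfloor(n-1)/3\rfloor$. For such a matrix $Y$ let $G=YY^T/N$, and for $z<\lambda_{\min}(G)$ define

$$R(z)=(G-zI)^{-1},\qquad \hat a(z)=\frac{\operatorname{tr}R(z)}N,\qquad M(z)=\frac{Y^TR(z)Y}{\operatorname{tr}R(z)}.$$

Set $M(z)=0$ for other $z$.

If $\hat a(z)$ is close to $a$, a small multiple of $\sqrt{N/p}$, then $M(z)$ is nearly unbiased for $\Sigma(I+a\Sigma)^{-1}$. This transformation caps the factor eigenvalues at $1/a$, but it also distorts the remaining eigenvalues. Combining several values of $a$ reduces the distortion and lowers the cap.

**Proposition 2.** *Let $d,k\ge1$ be integers, $K=dk$ and $b_j=1+j/K$. There are real $\alpha_1,\dots,\alpha_K$ such that $g(x)=\sum_{j=1}^K\alpha_jx/(1+b_jx)$ satisfies, for all $x\ge0$,*

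$$|g(x)|\le Ck^{-2},\qquad |g(x)-x|\le Ck^{2d}x^{d+1},\qquad \sum_j|\alpha_j|\le e^{Ck},$$

*where $C$ depends only on $d$.*

Take

$$d=1+\lceil2/\delta\rceil,\qquad a_0=c_1\sqrt{N/p},\qquad k=\lceil c_2\log(e+r^2/\sqrt p)\rceil .$$

The positive constants $c_1,c_2$ depend only on $(\kappa,\nu,\delta)$ and are fixed in the Appendix. Let $z_j$ be the unique solution of $\hat a(z)=a_0b_j$ computed from $Y^{(0)}$. With $M^{(i)}$ computed from $Y^{(i)}$, define

$$\hat\Psi^{(i)}=\sum_{j=1}^K\alpha_jM^{(i)}(z_j),\qquad \tilde D_q=\sum_{l=1}^{p-q}\hat\Psi^{(1)}_{l,l+q}\hat\Psi^{(2)}_{l,l+q}.$$

**Theorem 2.** *Assume F3. For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$, depending only on $(\varepsilon,\kappa,\nu,\delta)$, such that for all large $n$, uniformly over models (2.1) satisfying F1 and F2,*

$$\Pr\Big\{|\tilde D_q-D_q|>C_\varepsilon\big(\rho+\sqrt{\rho D_q}\big)\Big\}\le\varepsilon .$$

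The test that rejects when $\tilde D_q>C_\varepsilon\rho$ thus has size at most $\varepsilon$. Together, the two theorems determine the separation rate.

**Corollary 1.** *Assume F3 and $1\le q\le p/2$. Then $\mathcal R(t_n)\to1$ if $t_n/\rho\to0$, and $\mathcal R(t_n)\to0$ if $t_n/\rho\to\infty$. In particular, $\mathcal R(t_n)\to0$ for every sequence with $nt_n/\sqrt p\to\infty$ if and only if $r=O(p^{1/4})$.*

If $r\ge p^{1/4+c}$ for a fixed $c>0$, the rate is $r^2/(n\log^4p)$. When F3 permits $r\asymp\sqrt p\log^2p$, the rate there is $p/n$. At that point the factors have cost the whole $\sqrt p$ gain over a factor-free Frobenius test of the entire matrix.

The test serves to show that Theorem 1 is sharp. It requires the bounds $r,\kappa,\nu,\delta$, and we have not calibrated its constants for practical use. Theorem 2 does not cover non-Gaussian data or $p\asymp n$. Theorem 1 uses weak factors, so it does not apply when every factor is known to be pervasive.

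## Appendix A. Technical details

Constants $c,C$ are absolute in the lower bound. In the upper bound they may depend on $(\kappa,\nu,\delta)$. We use the following standard facts.

* For a standard normal vector $Z$ and locally Lipschitz maps that, with their derivatives, grow at most polynomially, $\operatorname{Var}h(Z)\le\mathrm E\|\nabla h(Z)\|^2$ (Poincaré) and $\mathrm EZ^Th(Z)=\mathrm E\operatorname{div}h(Z)$ (Stein).
* An $N\times s$ matrix of independent standard normals, or of independent uniform signs, has smallest singular value at least $\sqrt N-C\sqrt s-x$ with probability at least $1-2e^{-cx^2}$. In the normal case $C=1$ (Vershynin, 2012, Corollary 5.35 and Theorem 5.39).

We first set up the notation for the lower bound. Let $\bar F\sim N(0,I_n)$ and $F=\bar F\,\mathrm I\{\|\bar F\|^2\le2n\}$, so that $\mathrm EFF^T=\varsigma I$. For an independent copy $F'$, conditioning on $F'$ gives

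$$\mathrm E\exp\{(F^TF')^2/(8n)\}\le\sqrt2.\tag{A.1}$$

For $T\in\mathbb R^{n\times2m}$, $\lambda\in\mathbb C$ and $v\sim Q_\eta$ independent of $F$, put

$$\phi^\eta_\lambda(T)=\mathrm E\exp(i\sqrt\lambda\,F^TTv),\qquad \phi^\eta_{l,\lambda}=\partial\phi^\eta_\lambda/\partial\eta_l .$$

Since $F$ is bounded and symmetric, $\phi^\eta_\lambda$ is entire in $\lambda$. It is affine in each $\eta_l$, and

$$\partial_\lambda\phi_\lambda^\eta|_{\lambda=0}=-\tfrac\varsigma2\operatorname{tr}\{T(I+\Delta_\eta)T^T\}.\tag{A.2}$$

Let $\mathbb G$ be the standard normal law on $\mathbb R^{n\times2m}$, and let $\langle A,A'\rangle=\operatorname{tr}(A^TA')$, without conjugation. Let $\mathcal H$ be the Hilbert space of functions

$$u(T)=e^{\|T\|_F^2/2}\int e^{i\langle T,x\rangle}h(x)\,\mathbb G(dx),\qquad \|u\|_{\mathcal H}=\|h\|_{L^2(\mathbb G)}<\infty .$$

It has two properties that we need.

(H1) For a complex matrix $W$, the function $e^{i\langle T,W\rangle}$ corresponds to $h(x)=\exp(\langle W,x\rangle-\langle W,W\rangle/2)$. It is an entire $\mathcal H$-valued function of $W$, and its inner product with $e^{i\langle T,W'\rangle}$ is $\exp\langle W,\overline{W'}\rangle$.

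(H2) If $u\in\mathcal H$ and $w$ is a characteristic function, then $e^{-\|T\|_F^2/2}uw$ is the Fourier transform of a measure of total variation norm at most $\|u\|_{\mathcal H}$. Indeed, that measure is the convolution of $h\,d\mathbb G$ with a probability measure.

**Lemma 1.** *If $|\lambda|,|\lambda'|\le\Lambda$, $|w_l|\le1$ and $\eta^l,\tilde\eta^l\in[-1,1]^m$ for $l=1,\dots,m$, then*

$$\Big\|\sum_{l=1}^mw_l\,\phi^{\eta^l}_{l,\lambda}\,\phi^{\tilde\eta^l}_{l,\lambda'}\Big\|_{\mathcal H}\le\frac C{\sqrt m}.$$

**Proof.** Differentiating the mass function of $Q_\eta$ shows that the $l$th product equals

$$\mathrm E\big[\xi_{1l}\zeta_{1l}\xi_{2l}\zeta_{2l}\exp\{i\langle T,\sqrt\lambda F_1v_1^T+\sqrt{\lambda'}F_2v_2^T\rangle\}\big].$$

Here all pairs in $v_1,v_2$ are independent, and the $l$th pairs are uniform on $\{-1,1\}^2$. Represent the $l'$th product in the same way, using independent variables with indices 3 and 4.

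Apply (H1) and condition on $F_1,\dots,F_4$. The inner product of the two products is the expectation of $\prod_{h=1}^m\mathrm E(\omega_he^{S_h}\mid F_1,\dots,F_4)$, where

$$S_h=\sum_{a=1}^2\sum_{b=3}^4c_{ab}(\xi_{ah}\xi_{bh}+\zeta_{ah}\zeta_{bh}),\qquad |c_{ab}|\le\Lambda|F_a^TF_b|.$$

The variable $\omega_h$ is the product of the prefactor signs belonging to pair $h$, and equals 1 if $h\notin\{l,l'\}$. Put $S=2\Lambda\sum_{a,b}|F_a^TF_b|$, so that $|S_h|\le S$. Convexity and (A.1) give $\mathrm Ee^{mS^2}\le\sqrt2$.

Reversing the four signs $\xi_{1h},\zeta_{1h},\xi_{2h},\zeta_{2h}$ preserves their law and $\omega_h$, and reverses $S_h$. We may therefore replace $e^{S_h}$ by $\cosh S_h$. Each factor then has modulus at most $\cosh S\le e^{S^2/2}$.

If $h\in\{l,l'\}$, then $\omega_h$ contains four independent uniform signs in which $S_h$ is a linear form. The terms of degrees 0 and 2 in the series for $\cosh S_h$ then have zero expectation against $\omega_h$. Such a factor has modulus at most $S^4\cosh S$.

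Hence the inner product is bounded in modulus by $\mathrm ES^4e^{mS^2/2}\le Cm^{-2}$ if $l=l'$, and by $\mathrm ES^8e^{mS^2/2}\le Cm^{-4}$ otherwise. Summing over $l,l'$ bounds the squared norm by $C/m$. □

For the upper bound, let $\ell_1\ge\dots\ge\ell_p$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $o_j$. Let $s$ be the number of eigenvalues above $2\kappa$. Since $\|\Psi\|\le\kappa$, we have $s\le r$. Put $\Pi=\sum_{j\le s}o_jo_j^T$, and write $\mathcal D(A)=(A_{l,l+q})_{l\le p-q}$.

**Lemma 2.** *Under F1 and F2, $\max_l\Pi_{ll}\le9\nu r/p$. Moreover, for any real $t_1,\dots,t_p$,*

$$\Big\|\mathcal D\Big(\sum_jt_jo_jo_j^T-\Psi\Big)\Big\|\le\sqrt p\max_{j>s}|t_j-\ell_j|+\frac{Cr}{\sqrt p}\Big(1+\max_{j\le s}|t_j|\Big).$$

**Proof.** Let $O=(o_1,\dots,o_s)$ and $L_1=\operatorname{diag}(\ell_1,\dots,\ell_s)$. Then

$$O=\Psi OL_1^{-1}+BB^TOL_1^{-1}.$$

The last term has norm at most $3/2$ and its columns lie in the range of $P$. By F1 and F2, the largest row norm $x$ of $O$ satisfies $x\le x/2+\frac32\sqrt{\nu r/p}$. This proves the first claim.

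For $P'\in\{P,\Pi\}$ and any $A$, we have $(P'A)_{l,l+q}=(P'e_l)^TP'Ae_{l+q}$. Therefore

$$\|\mathcal D(P'A)\|^2\le\max_lP'_{ll}\,\|P'A\|_F^2\le Cr^2\|A\|^2/p,\tag{A.3}$$

and the final bound also holds for $AP'$.

The matrix $A=\Sigma(I-\Pi)-\Psi$ has norm at most $2\kappa$. Since $A(I-\Pi)=BB^T(I-\Pi)$, we have $A=A\Pi+PA(I-\Pi)$. The matrix in the lemma equals

$$\sum_{j>s}(t_j-\ell_j)o_jo_j^T+\Pi\sum_{j\le s}t_jo_jo_j^T+A .$$

Bound the first term by its Frobenius norm and apply (A.3) to the others. □

In the next lemma we work in the eigenbasis of $\Sigma$. Write $Y=(Y_1,Y_2)=(Z_1L_1^{1/2},Z_2L_2^{1/2})$, where $Z=(Z_1,Z_2)$ is standard normal, $Z_1$ has $s$ columns and $L_2=\operatorname{diag}(\ell_j:j>s)$. If $s=0$, everything involving the first block is omitted. Put

$$G_2=Y_2Y_2^T/N,\qquad t_0=\operatorname{tr}L_2/N,\qquad \tau=\sqrt{p/N}.$$

Let $\mathcal G$ be the set of $Z$ on which $\|G_2-t_0I\|\le C_1\tau$ and $s_{\min}(Z_1)\ge\sqrt N/4$. For a fixed unit vector $x$ and large $C_1$, Bernstein's inequality gives $|x^TG_2x-t_0|\le C_1\tau/2$ outside an event of probability $2e^{-4N}$. A $1/4$-net of size $9^N$, and the singular value bound with $s\le N/4$, give $\Pr(\mathcal G^c)\le Ce^{-cN}$.

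Let $\chi=(1-\operatorname{dist}(Z,\mathcal G))_+$, with distance in Frobenius norm. On the support of $\chi$, for large $N$,

$$\|Y_2\|\le C\sqrt p,\qquad\|G_2-t_0I\|\le C_2\tau,\qquad s_{\min}(Z_1)\ge\sqrt N/5.$$

Fix $c_1=1/(16C_2)$, so that $C_2\tau=1/(16a_0)$. Let

$$\mathcal I=[t_0-4/a_0,\ t_0-1/(8a_0)],\qquad R_2=(G_2-zI)^{-1}.$$

For $z\in\mathcal I$, on the support of $\chi$,

$$0\prec R\preceq R_2\preceq16a_0I,\qquad R_2\succeq a_0I/5,\qquad \hat a\ge a_0/7.\tag{A.4}$$

The last bound holds because, by interlacing, at least $3N/4$ eigenvalues of $G$ are at most $t_0+C_2\tau$. The same eigenvalue bounds give $\hat a\le a_0/3$ at the left end of $\mathcal I$ and $\hat a\ge4a_0$ at the right end. Thus $\bar a(z)=\mathrm E\chi\hat a(z)$ is continuous and increasing on $\mathcal I$, and for large $N$ its range contains $[a_0/3,3a_0]$.

**Lemma 3.** *Assume F1–F3. Let $v_j=1/a_0$ for $j\le s$ and $v_j=1$ for $j>s$. For large $n$ and all $z\in\mathcal I$:*

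*(a) $\mathrm E\chi(\hat a-\bar a)^2\le Ca_0^2/N^2$.*

*(b) $\mathrm E\chi M$ is diagonal in the eigenbasis of $\Sigma$, and $|\mathrm E\chi M_{jj}-\ell_j/(1+\bar a\ell_j)|\le Ca_0v_j^2/N$.*

*(c) For symmetric $A$, $\operatorname{Var}\{\chi\operatorname{tr}(AM)\}\le CN^{-1}(\|A\|_F^2+a_0^{-2}\|A\Pi\|_F^2)$.*

**Proof.** All pointwise bounds below are on the support of $\chi$. Put

$$V=RY_1,\qquad H=Y_1^TV/N,\qquad J=Z_1^TR_2Z_1/N\succeq ca_0I.$$

The Woodbury identity gives

$$I-H=(I+L_1^{1/2}JL_1^{1/2})^{-1},\qquad VL_1^{1/2}=R_2Z_1(L_1^{-1}+J)^{-1}.$$

In particular $0\preceq H\preceq I$. Whatever the size of $L_1$, it follows that

$$\begin{aligned}
\|V\|^2&\le N\|R\|\,\|H\|\le Ca_0N,\\
\|L_1^{1/2}(I-H)\|^2&\le\|J^{-1}\|\le C/a_0,\\
\|VL_1^{1/2}\|^2&\le N\|R_2\|\,\|J^{-1}\|\le CN.
\end{aligned}$$

Let a dot denote the derivative in a direction $\dot Z$ with $\|\dot Z\|_F=1$. Then $\|\dot G_2\|_F\le C\sqrt p/N\le C/(a_0\sqrt N)$. With $\operatorname{sym}(A)=A+A^T$,

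$$\begin{aligned}
\dot R&=-R\dot G_2R-N^{-1}\operatorname{sym}(R\dot Z_1L_1^{1/2}V^T),\\
\dot V&=-R\dot G_2V+R\dot Z_1L_1^{1/2}(I-H)-N^{-1}VL_1^{1/2}\dot Z_1^TV,\\
\dot H&=-N^{-1}V^T\dot G_2V+N^{-1}\operatorname{sym}\{V^T\dot Z_1L_1^{1/2}(I-H)\}.
\end{aligned}$$

Their Frobenius norms are at most $Ca_0/\sqrt N$, $C\sqrt{a_0}$ and $C/\sqrt N$, respectively. The first bound gives $\|\nabla\hat a\|\le Ca_0/N$. By (A.4) and the quotient rule, the derivatives of $R/\hat a$, $V/\hat a$ and $H/\hat a$ have Frobenius norms at most

$$C/\sqrt N,\qquad C/\sqrt{a_0},\qquad C/(a_0\sqrt N).\tag{A.5}$$

We also have $\|M\|\le Cp$ and $\|\nabla\chi\|\le1$. Both $1-\chi$ and $\nabla\chi$ vanish almost everywhere on $\mathcal G$. The terms containing them below are therefore $O(p^Ce^{-cN})$, multiplied by $\|A\|_F^2$ in (c). By F3 they are absorbed in the stated bounds.

Part (a) now follows from the Poincaré inequality for $\chi\hat a$.

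For (b), reversing the sign of one column of $Z$ leaves $G$ and $\chi$ unchanged, so the off-diagonal means vanish. Let $x$ be the $j$th column of $Z$, so that $M_{jj}=\ell_jx^TRx/(N\hat a)$. Direct differentiation gives

$$\operatorname{div}_x\frac{Rx}{N\hat a}=1-\hat aM_{jj}-\frac{\ell_jx^TR^2x}{N^2\hat a}+\frac{2\ell_jx^TR^3x}{N^3\hat a^2}.$$

The last two terms are $O(a_0M_{jj}/N)$. We have $M_{jj}\le C/a_0$ for $j\le s$ and $M_{jj}\le C\|x\|^2/N$ for $j>s$, so $\mathrm E\chi M_{jj}^2\le Cv_j^2$. Stein's identity, part (a) and the Cauchy–Schwarz inequality yield

$$(\ell_j^{-1}+\bar a)\,\mathrm E\chi M_{jj}=1+O(a_0v_j/N).$$

Since $(\ell_j^{-1}+\bar a)^{-1}\le Cv_j$, part (b) follows.

For (c), partition $A$ conformably and put

$$W=N^{-1}\{Y_2A_{22}Y_2^T-\operatorname{tr}(A_{22}L_2)I\}.$$

Then $\mathrm E\|W\|_F^2=(1+1/N)\|L_2^{1/2}A_{22}L_2^{1/2}\|_F^2\le C\|A\|_F^2$. Because $\operatorname{tr}(R/\hat a)=N$,

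$$\operatorname{tr}(AM)=\operatorname{tr}(A_{22}L_2)+\operatorname{tr}\Big(\frac R{\hat a}W\Big)+\frac2N\operatorname{tr}\Big(\frac{V^T}{\hat a}Y_2A_{21}\Big)+\operatorname{tr}\Big(A_{11}\frac H{\hat a}\Big).$$

By (A.5), its squared gradient is at most a constant times

$$\frac{\|W\|_F^2}N+\frac{\|Y_2A_{22}\|_F^2}{N^2}+\frac{\|Y_2A_{21}\|_F^2}{a_0N^2}+\frac{\|A_{21}\|_F^2}{a_0N}+\frac{\|A_{11}\|_F^2}{a_0^2N}.$$

Now use $\mathrm E\|Y_2A'\|_F^2\le2\kappa N\|A'\|_F^2$, the identity $\|A\Pi\|_F^2=\|A_{11}\|_F^2+\|A_{21}\|_F^2$, and the Poincaré inequality. □

**Proof of Proposition 1.**

*Step 1 (The weights).* The ratio $\pi_j/\beta$ is the derivative at zero of the $j$th Lagrange basis polynomial for the nodes $\lambda_0,\dots,\lambda_K$. Its sign is $(-1)^{j-1}$. Apply (3.1) to the Chebyshev polynomial $u(\lambda)=\cos\{K\arccos(1-4\lambda/\Lambda)\}$. It has $u(\lambda_j)=(-1)^j$ and $u'(0)=-4K^2/\Lambda$, so $\sum_j|\pi_j|=\bar r$.

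Define $\mathcal Lu=\beta u'(0)-\sum_j\pi_ju(\lambda_j)$. This functional vanishes on polynomials of degree at most $K$, and all nodes lie in $[0,\Lambda/2]$. For an entire $\mathcal H$-valued function $u$, Cauchy's bound on the Taylor coefficients gives

$$\|\mathcal Lu\|_{\mathcal H}\le\bar r\,2^{-K}\sup_{|\lambda|\le\Lambda}\|u(\lambda)\|_{\mathcal H}.\tag{A.6}$$

*Step 2 (Interpolation).* Replace the vector $\bar F$ of the $n$ values of each factor by its truncation $F$. The expected number of factors is $\bar r$, so each $\mathbb P_t$ changes by at most $\bar r\Pr(\chi_n^2>2n)\le\bar re^{-n/8}$ in total variation. It remains to compare the modified laws.

By (A.2), their characteristic functions given $\eta$ are $\exp(-\|T\|_F^2/2+A_t)$, where

$$A_t=-\tfrac12\|T\|_F^2+t\beta\,\partial_\lambda(\phi_\lambda^\eta-\phi_\lambda^{-\eta})\big|_{\lambda=0}+\sum_j|\pi_j|\big\{(1-t)\phi_{\lambda_j}^{s_j\eta}+t\phi_{\lambda_j}^{-s_j\eta}-1\big\}.$$

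Since $I+t\vartheta\Delta_\eta\succeq0$, the function $e^{A_t}$ is itself a characteristic function. Also $\partial_tA_t=\mathcal L(\phi^\eta_\lambda-\phi^{-\eta}_\lambda)$.

Put $\eta^{<l}=(\eta_1,\dots,\eta_{l-1},0,\dots,0)$. Telescoping from $\eta=0$, one coordinate at a time, gives

$$\partial_tA_t=\sum_l\eta_lU_l,\qquad U_l=\mathcal L\big(\phi_{l,\lambda}^{\eta^{<l}}+\phi_{l,\lambda}^{-\eta^{<l}}\big),$$

where $U_l$ does not depend on $\eta_l$.

*Step 3 (Integration by parts).* For $\eta_l$ uniform on $[-1,1]$ and smooth $h$, we have $\mathrm E\eta_lh(\eta_l)=\mathrm Ew_lh'(\eta_l)$ with $w_l=(1-\eta_l^2)/2$. Consequently

$$\partial_t\,\mathrm E_\eta e^{A_t}=\mathrm E_\eta(\Xi_te^{A_t}),\qquad \Xi_t=\sum_lw_lU_l\,\partial_{\eta_l}A_t,\tag{A.7}$$

where

$$\partial_{\eta_l}A_t=t\beta\,\partial_\lambda(\phi^\eta_{l,\lambda}+\phi^{-\eta}_{l,\lambda})\big|_{\lambda=0}+\sum_j\pi_j\big\{(1-t)\phi_{l,\lambda_j}^{s_j\eta}-t\phi_{l,\lambda_j}^{-s_j\eta}\big\}.$$

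By Cauchy's formula, this is an integral of the functions $\phi^{\pm\eta}_{l,\lambda'}$, $|\lambda'|\le\Lambda$, against a complex measure. That measure does not depend on $l$, and its total variation norm is at most $2\beta/\Lambda+\bar r\le2\bar r$.

We can therefore take the sum over $l$ inside both this integral and $\mathcal L$. Lemma 1 and (A.6) give

$$\|\Xi_t\|_{\mathcal H}\le C\bar r^{\,2}2^{-K}/\sqrt m\quad\text{for all }t\text{ and }\eta.$$

Multiply (A.7) by $e^{-\|T\|_F^2/2}$ and integrate over $t\in[0,1]$. By (H2) and uniqueness of Fourier transforms, the same bound holds for the total variation distance between the modified laws at $t=0$ and $t=1$. □

**Proof of Theorem 1.** Since $\mathcal R$ is nonincreasing, it suffices to prove the bound separately for each term of $\rho$. Coordinates outside the $m$ pairs are taken to be independent standard normal with zero loadings.

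The first term follows from the standard random sign argument (Ingster and Suslina, 2003). Take $B=0$. Compare $\Psi=I$ with the mixture of $\Psi=I+x\Delta_\eta$ over uniform $\eta\in\{-1,1\}^m$, where $x^2=c/(n\sqrt m)$. The second moment of the likelihood ratio is

$$\big\{\tfrac12(1-x^2)^{-n}+\tfrac12(1+x^2)^{-n}\big\}^m\le\exp(Cmn^2x^4)=\exp(Cc^2).$$

For small $c$ the total variation distance is below $\varepsilon$, while $D_q=c\sqrt m/n$.

For the second term, take $\bar r=\varepsilon r/4$ and $K=\lceil C'_\varepsilon\log(e+r^2/\sqrt p)\rceil$. For large $n$ we have $\bar r\le\min(m,n)$. If $C'_\varepsilon$ is large enough, Proposition 1 gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\varepsilon/4+o(1)$.

Divide the data on the paired coordinates by $\sqrt2$. Then $\Psi=I+t\vartheta\Delta_\eta/2$ has unit diagonal and satisfies F1. Under either prior, Markov's inequality shows that there are more than $r$ factors with probability at most $\varepsilon/4$.

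Suppose there are at most $r$ factors, and collect their sign vectors $v$ as columns of a matrix. Given $\eta$ and the Poisson counts, its $\xi$-rows have independent uniform sign entries. Since $r=o(m)$, its squared smallest singular value is at least $4m/5\ge p/5$ with probability $1-o(1)$. Each row has squared norm at most $r$. The projector onto its column space, which contains that of $B$, thus has diagonal entries at most $5r/p$. This verifies F2.

Under the first prior, $D_q=0$. Under the second, with probability $1-o(1)$,

$$D_q=\frac{\vartheta^2}4\sum_l\eta_l^2\ge\frac{m\vartheta^2}{16}\ge\frac{c\,\bar r^{\,2}}{nK^4}.$$

At this separation, the sum of the two maximal error probabilities of any test is at least $1-3\varepsilon/4-o(1)$. □

**Proof of Proposition 2.** Split $\{1,\dots,K\}$ into sets $J_1,\dots,J_d$ of size $k$. For each such set $J$, put $\sigma_J=\sum_{j\in J}\sqrt{b_j}\ge k$ and

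$$g_J(x)=\frac{\sin^2\big(\sum_{j\in J}\arctan\sqrt{b_jx}\big)}{\sigma_J^2}
=-\frac{\big\{\prod_{J}(1+i\sqrt{b_jx})-\prod_{J}(1-i\sqrt{b_jx})\big\}^2}{4\sigma_J^2\prod_{J}(1+b_jx)}.$$

The last numerator is a real polynomial in $x$ of degree at most $k$ that vanishes at zero.

The function $u_J(y)=k^2g_J(y/k^2)$ takes values in $[0,1]$ for $y\ge0$, and $u_J(y)=y+O(y^2)$ at zero. The product formula shows that it is analytic and bounded by $2e^2$ on the complex disc $|y|\le1/4$. Set

$$u=\sum_{i=1}^d\gamma_i\,u_{J_1}\cdots u_{J_i},$$

where $\gamma_1=1$ and $\gamma_2,\dots,\gamma_d$ are chosen successively to cancel the Taylor coefficients of $y^2,\dots,y^d$. Cauchy's estimates bound the $\gamma_i$ in terms of $d$ alone. Thus $|u(y)|\le C$ for $y\ge0$. Also $|u(y)-y|\le Cy^{d+1}$, by Taylor expansion for $0\le y\le1/8$ and by boundedness for larger $y$. The function $g(x)=k^{-2}u(k^2x)$ therefore has the first two properties.

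Over a common denominator, $g(x)=\mathcal N(x)/\prod_{j=1}^K(1+b_jx)$. Here $\deg\mathcal N\le K$, $\mathcal N(0)=0$, and $|\mathcal N|\le e^{Ck}$ on $[-1,0]$. Partial fractions for $g(x)/x$ give the required form, with

$$\alpha_j=\frac{-b_j\,\mathcal N(-1/b_j)}{\prod_{i\ne j}(1-b_i/b_j)}.$$

The denominator has modulus at least $(j-1)!\,(K-j)!/(2K)^{K-1}\ge(4e)^{-K}$. This proves the third property. □

**Proof of Theorem 2.** Note that $K=O(\log n)$. Below, $C_\varepsilon$ may change from line to line.

*Step 1 (The pilot sample).* Put $x=C_\varepsilon\sqrt K/N=o(1)$, and choose $z_j^\pm\in\mathcal I$ with $\bar a(z_j^\pm)=a_0(b_j\pm x)$. Apply Lemma 3(a) and Chebyshev's inequality at these $2K$ deterministic points. With probability at least $1-\varepsilon/3$, the sample $Y^{(0)}$ satisfies $\hat a(z_j^-)<a_0b_j<\hat a(z_j^+)$ for every $j$. By monotonicity,

$$z_j\in\mathcal I,\qquad|\bar a(z_j)-a_0b_j|\le a_0x,\qquad j=1,\dots,K.\tag{A.8}$$

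Condition on such a $Y^{(0)}$. Let $\chi^{(i)}$ be the cutoff for $Y^{(i)}$, and put $\theta_i=\chi^{(i)}\mathcal D(\hat\Psi^{(i)})$ for $i=1,2$. These vectors are independent, with a common mean $\bar\theta$ and covariance $\Gamma$. With probability $1-o(1)$, $\tilde D_q=\theta_1^T\theta_2$.

*Step 2 (Bias).* By Lemma 3(b), (A.8) and Proposition 2, we have $\mathrm E\chi^{(i)}\hat\Psi^{(i)}=\sum_jt_jo_jo_j^T$ with

$$|t_j-g(a_0\ell_j)/a_0|\le C_\varepsilon e^{Ck}a_0v_j^2/N.$$

The bounds on $g$ then give

$$\max_{j>s}|t_j-\ell_j|\le C_\varepsilon e^{Ck}\Big(\frac{a_0}N+a_0^d\Big),\qquad \max_{j\le s}|t_j|\le\frac{C_\varepsilon}{a_0}\Big(\frac1{k^2}+\frac{e^{Ck}}N\Big).$$

By F3 and the choice of $d$, $(p/n)^{d-1}\ge n^2$, so $a_0^d\le Ca_0/N$. Also $r\le N$, and $a_0k^2\le1$ for large $n$. Lemma 2 yields

$$\|\bar\theta-\mathcal D(\Psi)\|^2\le\frac{C_\varepsilon}n\Big(\frac{r^2}{k^4}+e^{C_3k}\Big),\tag{A.9}$$

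where $C_3$ depends only on $(\kappa,\nu,\delta)$.

*Step 3 (Variance).* Given a unit vector $w$, let $A$ have $w_l/2$ in positions $(l,l+q)$ and $(l+q,l)$, and zeros elsewhere. Then $w^T\mathcal D(M)=\operatorname{tr}(AM)$ and $\|A\|_F\le1$. Treating the two diagonals of $A$ separately gives $\|A\Pi\|_F^2\le\max_l\Pi_{ll}$. By Lemma 2, $a_0^{-2}\|A\Pi\|_F^2\le Cr/N\le C$. After enlarging $C_3$, Lemma 3(c) and Proposition 2 give

$$\|\Gamma\|_F\le\sqrt p\,\|\Gamma\|\le Ce^{C_3k}\sqrt p/n.\tag{A.10}$$

*Step 4 (Choice of $k$).* Fix $c_2=1/(2C_3)$ and write $y=e+r^2/\sqrt p$. Then $e^{C_3k}\le C\sqrt y\le Cy/\log^4y$, and $k\ge c_2\log y$. The right sides of (A.9) and (A.10) are therefore at most $C_\varepsilon\rho$. Consequently

$$|\mathrm E\theta_1^T\theta_2-D_q|=\big|\|\bar\theta\|^2-D_q\big|\le C_\varepsilon(\rho+\sqrt{\rho D_q}),$$

$$\operatorname{Var}(\theta_1^T\theta_2)=\|\Gamma\|_F^2+2\bar\theta^T\Gamma\bar\theta\le C_\varepsilon(\rho^2+\rho D_q).$$

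Chebyshev's inequality completes the proof. □

**Proof of Corollary 1.** Assumption F3 implies $r\le n$ and $r=o(p)$, so Theorem 1 gives the first limit. By Theorem 2, the test $\mathrm I\{\tilde D_q>C_\varepsilon\rho\}$ has both error probabilities at most $\varepsilon$ once $t_n/\rho$ and $n$ are large enough. As $\varepsilon$ is arbitrary, the second limit follows.

With $x=r^2/\sqrt p$, we have $n\rho/\sqrt p=1+x/\log^4(e+x)$. This is bounded exactly when $r=O(p^{1/4})$, which proves sufficiency. Otherwise it diverges along a subsequence. Take $t_n=(\rho\sqrt p/n)^{1/2}$ on that subsequence and $t_n=\sqrt p\,(\log n)/n$ elsewhere. Then $nt_n/\sqrt p\to\infty$, while $\mathcal R(t_n)\to1$ along the subsequence. □
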